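# Output-Sensitive Maximal Clique Enumeration in Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized shared-memory algorithm for Maximal Clique Enumeration (MCE) whose expected work is linear in the number of maximal cliques and whose depth is polylogarithmic in the number of vertices. All bounds are in the work-depth model of the CRCW PRAM. For a graph with $n$ vertices, $m$ edges, $\mu$ maximal cliques and maximum clique size $M$, we prove the following. (1) All maximal cliques can be listed with expected work $\tilde O(\mu M(n+m))$ and worst-case depth $O(\log^6 n)$, even when $\mu$ is exponential in $n$. The earlier output-sensitive algorithms of small depth need work at least quadratic in $\mu$, and their depth grows with $\log\mu$. (2) On graphs of degeneracy $d\ge1$, expected work $\tilde O(\mu M^2d^2)$ and depth $O(\log^2 n+\log^6 d)$ suffice. (3) For every fixed $s$, maximal $s$-plexes and maximal $s$-defective cliques can also be listed in polylogarithmic depth, with polynomial expected work per solution.

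## I. Introduction

Maximal Clique Enumeration (MCE) asks for every clique of a graph that is not contained in a larger clique. It is a basic tool for finding dense parts of social and biological networks.

A graph on $n$ vertices can have $3^{n/3}$ maximal cliques [2], but the actual number $\mu$ is often far smaller. The natural goal is therefore a cost proportional to $\mu$. Sequential algorithms have met this goal since Tsukiyama et al. [3] in 1977.

In parallel the picture is less complete. Das, Sanei-Mehri and Tirthapura [1] set out to find work-efficient algorithms for MCE whose depth is low, and ideally polylogarithmic in the input size. Their algorithm `ParTTT` has work $O(3^{n/3})$ and depth $O(M\log n)$, where $M$ is the size of a maximum clique. Two gaps remain. The depth is at least $n$ on a complete graph. Moreover, `ParTTT` makes the same recursive calls as the algorithm of Tomita et al. [4], which can make $2^{\Omega(\sqrt n)}$ calls when $\mu=O(n^{3/2})$ [5].

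Output-sensitive parallel algorithms have been known since Dahlhaus and Karpinski [6], and were improved by Boros et al. [7]. Their work is at least quadratic in $\mu$, so they need a number of processors that grows with the output just to match one sequential processor. Their depth is at least $\log\mu$, which can be linear in $n$.

We show that work linear in $\mu$ and depth polylogarithmic in $n$ can be achieved together, on every graph.

### A. Our Contributions

Our algorithms are randomized and always correct. Depth bounds hold in every run, and work bounds hold in expectation. The model is the CRCW PRAM (Section III), and the list of solutions is kept in shared memory. The notation $\tilde O$ hides factors polylogarithmic in $n$, and no factor that depends on $\mu$.

**Output-Sensitive Parallel Algorithm:** `ParJump` lists all maximal cliques with work $\tilde O(\mu M(n+m))$ and depth $O(\log^6 n)$ (Theorem 1). Up to polylogarithmic factors, it is work-efficient relative to the sequential algorithms of Tsukiyama et al. [3] and Chiba and Nishizeki [8]. With fast matrix multiplication, the work is $O(\mu n^{\omega+\eta})$ for any fixed $\eta>0$, where $\omega$ is the matrix multiplication exponent (Theorem 2). We know of no earlier algorithm with work $\mu\, n^{O(1)}$ whose depth is polylogarithmic even in $n\mu$.

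The algorithm inserts the vertices in random batches. After each batch, it finds the new maximal cliques by a search that forces new vertices into known cliques. Forcing one vertex per round is too slow. Forcing $t$ vertices at once is faster, but costs $n^t$ trials per clique. We prove that the expected number of cliques that need $j$ or more forced vertices is at most $\mu2^{-j}$. The late rounds of the search therefore involve an exponentially small share of the output, and can afford to double $t$ repeatedly.

**Algorithm for Sparse Graphs:** `ParJumpLocal` applies `ParJump` to per-vertex subproblems. On graphs of degeneracy $d\ge 1$ it has work $\tilde O(\mu M^2d^2)$ and depth $O(\log^2n+\log^6d)$ (Theorem 3).

**Other Dense Subgraphs:** For fixed $k\ge2$, we list the $\mu$ maximal independent sets of a hypergraph with edges of size at most $k$ in polylogarithmic depth and work $\mu^{k-1}n^{O(1)}$. The work drops to $\mu\,n^{O(1)}$ when there is a known polynomial bound on the number of maximal independent subsets of an independent set plus one vertex (Theorem 4). This covers $s$-plexes and $s$-defective cliques for fixed $s$.

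**Roadmap.** Section II reviews earlier work, and Section III fixes the notation and the model. Section IV presents and analyzes the MCE algorithms. Section V treats hypergraphs and clique relaxations, and Section VI concludes.

## II. Related Work

**Sequential MCE:** Backtracking with pivots goes back to Bron and Kerbosch [9]. Tomita et al. [4] proved a bound of $O(3^{n/3})$ for it, and Eppstein et al. [10] obtained $O(dn3^{d/3})$ using a degeneracy order. Kobayashi and Kurita [5] showed that neither algorithm is output-polynomial.

On connected graphs, the classical output-sensitive algorithms spend $O(nm)$ time per clique [3], or $O(am)$ for arboricity $a$ [8]. Note that $M\le 2a$. Makino and Uno [11] obtained $n^{\omega+o(1)}$ time per clique, and $O(\Delta^4)$ for maximum degree $\Delta$. Comin and Rizzi [12] reached $O(n^{2.094})$ after polynomial preprocessing, by treating many cliques in one rectangular matrix product. Further bounds for sparse graphs are due to Conte et al. [13] and Manoussakis [14]. Lawler et al. [15] extended the method of [3] to independence systems, and Berlowitz et al. [16] obtained polynomial delay for $s$-plexes with $s$ fixed.

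**Parallel MCE:** The closest results are [6] and [7]. Dahlhaus and Karpinski use $O(\mu^6n^2)$ processors. Boros et al. handle hypergraphs with edges of size less than $\delta$ in time $O(\delta^2\log^2n\log\mu)$ on $O(n^{\delta\log\delta+2}\mu^\delta)$ processors. Both algorithms are deterministic and run on the weaker CREW PRAM, and their depth is smaller than ours when $\mu$ is polynomial. The algorithms of Das et al. [1] and Besta et al. [17] parallelize backtracking. Table I collects the bounds.

| Algorithm | Work | Depth |
|---|---|---|
| Dahlhaus and Karpinski [6] | $\mu^6n^{O(1)}$ | $O(\log^3(n\mu))$ |
| Boros et al. [7], with $\delta=3$ | $\mu^3n^{O(1)}$ | $O(\log^2n\log\mu)$ |
| `ParTTT` [1] | $O(3^{n/3})$ | $O(M\log n)$ |
| Besta et al. [17] | $O(dm\,3^{(2+\eta)d/3})$ | $O(\log^2n+d\log n)$ |
| `ParJump` | $\tilde O(\mu M(n+m))$ expected | $O(\log^6n)$ |
| `ParJumpLocal` | $\tilde O(\mu M^2d^2)$ expected | $O(\log^2n+\log^6d)$ |

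**Table I.** Parallel algorithms for MCE. Here $\eta>0$ is any constant.

**Techniques:** Inserting elements in random batches of growing size is a familiar way to parallelize incremental algorithms [18]. Our tail bound (Lemma 3) is a monotone, biased analogue of Håstad's switching lemma, in the size-dependent form developed by Håstad and Rossman [19], [20]. We prove it directly for graphs, and use their result only for hypergraphs.

## III. Preliminaries

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and $m\ge1$ edges. Let $\Gamma(u)$ be the set of neighbors of $u$, so $u\notin\Gamma(u)$. The degeneracy $d$ is the largest minimum degree of a subgraph of $G$. Logarithms have base 2, and $\ell=\lceil\log n\rceil$.

For $U\subseteq V$, let $\mathcal C(U)$ be the set of maximal cliques of $G[U]$, with $\mathcal C(\emptyset)=\{\emptyset\}$. Thus $\mu=|\mathcal C(V)|$. If a member of $\mathcal C(U)$ is extended to a maximal clique of $G$, it gains no vertex of $U$. Hence

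$$\text{every }K\in\mathcal C(U)\text{ equals }J\cap U\text{ for some }J\in\mathcal C(V),\quad\text{and so }|\mathcal C(U)|\le\mu. \tag{1}$$

**Sequential Incremental Algorithm:** Tsukiyama et al. [3] add one vertex $y$ at a time. The maximal cliques that contain $y$ are found among the sets $(K\cap\Gamma(y))\cup\{y\}$, where $K$ was maximal before $y$ arrived. We use the same operation with several vertices at once. For cliques $K$ and $Y$, define

$$K\circ Y=Y\cup\{v\in K: v\text{ is adjacent to every vertex of }Y\}.$$

This set is a clique.

**Parallel Cost Model:** As in [1], we count work and depth on a CRCW PRAM, and do not charge for assigning operations to processors. When writes conflict, an arbitrary one succeeds. A word is long enough to hold an address, that is, $\Theta(\log(n+W))$ bits in a run with work $W$. Also as in [1], the input supports adjacency tests in constant time.

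A parallel loop has unbounded fan-out. This is necessary for a depth bound independent of $\mu$, since with binary forking it takes depth $\Omega(\log\mu)$ to write the output. A family of $N$ cliques is stored as a *padded array*: an array of $O(N)$ slots, each of which is blank or holds a sorted list of vertices.

We use standard sorting and prefix sums on arrays of size $n^{O(1)}$, and the following two results.

**Fact 1** (Goldberg and Zwick [21]). The nonblank entries of an array of size $N$ can be moved to a padded array deterministically, with work $O(N)$ and depth $O(\log\log N)$.

**Fact 2** (Luby [22]). (a) Order the vertices of a graph uniformly at random, and select each vertex that precedes all its neighbors. Deleting the selected vertices and their neighbors deletes, in expectation, at least a fixed constant fraction of the edges. (b) A maximal independent set of a graph can be found deterministically with polynomial work and depth $O(\log^2n)$.

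All our arrays have size at most $2^{n^{O(1)}}$, so Fact 1 costs depth $O(\log n)$.

## IV. Parallel MCE Algorithms

We first present `ParJump` and its analysis. We then combine it with per-vertex subproblems to obtain `ParJumpLocal`.

### A. Algorithm `ParJump`

The algorithm has four components: extending one clique, removing duplicates, dividing the vertices into batches, and inserting a batch. The first two adapt known techniques.

**Parallel Extension of a Clique:** `ParExtend` (Algorithm 1) runs Luby's method on the complement of the common neighborhood of a clique. It builds that complement only in the unlikely case that Line 6 is needed.

```text
Algorithm 1: ParExtend(S, U, D)
Input:  a clique S ⊆ U, and a list D containing all common neighbors of S
Output: a maximal clique of G[U] that contains S
1  C ← {u ∈ D ∩ U : u is adjacent to all of S}
2  repeat Θ(log n) times
3      give each u ∈ C a random Θ(log n)-bit key; on a tie, go to Line 6
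4      Z ← {u ∈ C : u is adjacent to all vertices of C with smaller keys}
5      S ← S ∪ Z;  C ← {u ∈ C : u is adjacent to all of Z}
6  if C ≠ ∅, add to S a maximal clique of G[C], found by Fact 2(b)
7  return S, sorted
```

**Lemma 1.** *`ParExtend` returns a member of $\mathcal C(U)$ that contains $S$. Its expected work is $\tilde O(M(|D|+1))$ and its depth is $O(\log^2n)$.*

*Proof.* Each $Z$ is a clique, and $C$ is always the set of common neighbors of $S$ in $U$. This gives correctness.

Given that there is no tie, the keys order $C$ uniformly at random. Apply Fact 2(a) to the complement of $G[C]$. The expected number of non-adjacent pairs in $C$ falls by a constant factor in each iteration. Once there are none, the next iteration empties $C$. With suitable constants in Lines 2 and 3, the probability that $C\neq\emptyset$ at Line 6 is therefore below any fixed inverse polynomial in $n$. So Line 6 contributes $O(1)$ expected work.

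For Line 4, sort $C$ by key. Each $u$ examines its predecessors from the start of the list, in blocks of sizes $1,2,4,\dots$, and stops when it finds a non-neighbor. A block takes constant depth.

Let $k_u=|C\setminus\Gamma(u)|$, which counts $u$ itself. The work for $u$ is at most proportional to the position of the first member of $C\setminus\Gamma(u)$. This position has expectation $(|C|+1)/(k_u+1)\le|C|/k_u$. Also, $u\in Z$ with probability $1/k_u$. As in the usual proof of the Caro–Wei bound, it follows that $\sum_u1/k_u=\mathbb E|Z|\le M$. The scans thus take expected work $O(M|C|)$.

Lines 1 and 5 use $O(M|D|)$ adjacency tests each. There are $O(\log n)$ iterations, each of depth $O(\log n)$, and Line 6 has depth $O(\log^2 n)$. ∎

**Parallel Removal of Duplicates:** Sorting exponentially many cliques would be too deep. We use the naming technique of Karp, Miller and Rosenberg, in its parallel form [23].

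**Lemma 2.** *Suppose an array of size $N\le2^{n^{O(1)}}$ holds sorted lists of at most $L\le n$ vertices, some of them flagged. With work $O(NL+n)$ and depth $O(\log n)$, one can produce a padded array with exactly one copy of each list that has no flagged copy.*

*Proof.* Find the greatest length by marking the lengths in an array of size $n+1$. Pad all lists to a common length $O(L)$ that is a power of two and at least 2. Name each single entry by its value.

Now repeatedly join neighboring blocks in pairs. A new block whose halves have names $x$ and $y$ writes its own index to cell $(x,y)$ of a table, and then reads that cell as its name. By induction, two blocks of the same length have the same name exactly when they are equal. The table has a quadratic address range, but only cells that were just written are read, so it needs no initialization.

After $O(\log n)$ steps, every list is named by the index of one of its copies. Each flagged list marks its name. Keep the lists whose name is their own index and is unmarked, and apply Fact 1. ∎

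**Random Batches:** Let $Q=2^{\ell+1}\ge2n$ and $\varepsilon=1/(32(\ell+2))$. Define thresholds by $\theta_0=0$ and

$$\theta_i=\theta_{i-1}+\max\bigl\{1,\ \lfloor\varepsilon\min(\theta_{i-1},\,Q-\theta_{i-1})\rfloor\bigr\},$$

stopping when $\theta_H=Q$. Each increment is at least $\frac\varepsilon2\min(\theta_{i-1},Q-\theta_{i-1})$. So $\theta_i$ grows geometrically up to $Q/2$, and after that $Q-\theta_i$ shrinks geometrically. Hence $H=O(\varepsilon^{-1}\log n)=O(\log^2n)$.

Every vertex draws an independent uniform label from $\{1,\dots,Q\}$. The batch $T_i$ consists of the vertices with labels in $(\theta_{i-1},\theta_i]$, and is inserted in *phase* $i$. For a fixed phase we write

$$R=T_1\cup\dots\cup T_{i-1},\qquad T=T_i,\qquad U=R\cup T.$$

A vertex lies in $R$ with probability $p=\theta_{i-1}/Q$ and in $T$ with probability $\tau=(\theta_i-\theta_{i-1})/Q$. By construction,

$$\tau\le\frac1{2n}\qquad\text{or}\qquad\tau\le\varepsilon\min(p,1-p). \tag{2}$$

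A *certificate* for $K\in\mathcal C(U)$ is a set $Y\subseteq K\cap T$ such that every vertex of $U\setminus K$ has a non-neighbor in $(K\cap R)\cup Y$. In that case $K$ is the only member of $\mathcal C(U)$ that contains $(K\cap R)\cup Y$. Since $K$ is maximal, $K\cap T$ is always a certificate. Let $c(K)$ be the smallest size of a certificate, so $c(K)\le M$. Put

$$N_j=|\{K\in\mathcal C(U):c(K)\ge j\}|.$$

The next lemma says that cliques without a small certificate are exponentially rare, when measured against the *final* output.

**Lemma 3.** *In every phase, $\mathbb E[N_j]\le\mu\,2^{-j}$ for every integer $j\ge1$.*

*Proof.* First suppose $\tau\le1/(2n)$. We have $N_j=0$ unless $|T|\ge j$, which has probability at most $(n\tau)^j\le2^{-j}$. Since $N_j\le\mu$, the bound follows.

Now suppose $\tau\le\varepsilon\min(p,1-p)$. For $J\in\mathcal C(V)$, let $\mathcal E_J$ be the event that $J\cap U\in\mathcal C(U)$ and $c(J\cap U)\ge j$. By (1), it suffices to prove $\Pr[\mathcal E_J]\le2^{-j}$ for each $J$.

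Fix $J$, and fix the labels of all vertices outside $J$. This determines $U\setminus J$. For $u\in U\setminus J$, let $A_u=J\setminus\Gamma(u)$. Then $J\cap U$ is maximal in $G[U]$ exactly when $U$ meets every $A_u$. In that case, a set $Y\subseteq J\cap T$ is a certificate exactly when $R\cup Y$ meets every $A_u$.

Set
$$q=\frac{\tau}{1-p},\qquad w=\frac{j}{16q}.$$
Since $\min(p,1-p)\le2p(1-p)$, we have $q\le2\varepsilon p$. Therefore $pw\ge j/(32\varepsilon)=j(\ell+2)$.

Call $R\cap J$ *bad* if there are $j$ sets $A_u$, not necessarily distinct, whose union has more than $w$ elements and is disjoint from $R$. A union bound over the choices of these sets gives
$$\Pr[R\cap J\text{ is bad}]\le n^j(1-p)^w\le n^j\,2^{-j(\ell+2)}\le4^{-j}.$$

Condition on a value of $R\cap J$ that is not bad. Each vertex of $J\setminus R$ now lies in $T$ independently with probability $q$. To *probe* a vertex is to reveal whether it lies in $T$. Start with $Y=\emptyset$, and repeat the following while $|Y|<j$.

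1. Take the first $u$ for which $A_u$ is disjoint from $R\cup Y$. If there is none, stop.
2. Probe the unprobed vertices of $A_u$ one at a time, until one is found in $T$, and add it to $Y$. If none is found, stop.

This process probes at most $j$ sets $A_u$, all disjoint from $R$. It therefore makes at most $w$ probes. Each probe succeeds with probability $q$, given the earlier ones. So the process reaches $|Y|=j$ with probability at most
$$\binom{\lfloor w\rfloor}{j}q^j\le\Bigl(\frac{ewq}{j}\Bigr)^j=\Bigl(\frac e{16}\Bigr)^j\le4^{-j}.$$

If $\mathcal E_J$ holds, the process does reach $|Y|=j$. Indeed, a set $Y$ of size less than $j$ is not a certificate, so Step 1 finds some $u$. The set $A_u$ meets $U$ and misses $R$, so it contains a vertex of $T$. That vertex is unprobed, because every probed vertex of $T$ is in $Y$. So Step 2 succeeds.

Hence $\Pr[\mathcal E_J]\le2\cdot4^{-j}\le2^{-j}$. ∎

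**Parallel Insertion of a Batch:** `ParGrow` (Algorithm 2) computes $\mathcal C(U)$ from $\mathcal C(R)$ in disjoint layers $F_0,F_1,\dots$. A *jump* from $K$ along a clique $Y\subseteq T$ extends $K\circ Y$ to a maximal clique of $G[U]$. In round $r$, every member of $F_r$ makes all jumps with $|Y|\le t_r$, where

$$t_r=2^{\lfloor r/B\rfloor},\qquad B=8\ell+1.$$

The sets $Y$ are generated as sequences of $t_r$ vertices of $T$, with repetitions allowed. So each member of $F_r$ makes at most $n^{t_r}$ *trials*. `ParJump` (Algorithm 3) calls `ParGrow` once per batch.

```text
Algorithm 2: ParGrow(R, T, 𝒞(R))
Output: 𝒞(U), where U = R ∪ T
1  F_0 ← {ParExtend(K, U, V) : K ∈ 𝒞(R)}, in parallel
2  Found ← F_0;  r ← 0
3  while F_r ≠ ∅
4      for each K ∈ F_r and (y_1, …, y_{t_r}) ∈ T^{t_r}, in parallel
5          Y ← {y_1, …, y_{t_r}}
6          if Y is a clique, record ParExtend(K ∘ Y, U, Γ(y_1))
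7      F_{r+1} ← the distinct recorded cliques not in Found   (Lemma 2)
8      Found ← Found ∪ F_{r+1};  r ← r + 1
9  return Found
```

```text
Algorithm 3: ParJump(G)
Output: all maximal cliques of G
1  draw the labels and form the batches T_1, …, T_H
2  List ← {∅}
3  for i = 1, …, H
4      List ← ParGrow(T_1 ∪ … ∪ T_{i-1}, T_i, List)
5  return List
```

**Lemma 4.** *Whatever cliques the calls to `ParExtend` return, the layers partition $\mathcal C(U)$. If $K\in F_r$ and $t_r\ge2$, then $c(K)>(B-1)t_r/2$.*

*Proof.* The layers are disjoint subsets of $\mathcal C(U)$ by construction. Fix $K\in\mathcal C(U)$ and a smallest certificate $Y^*$. We build a sequence of cliques $K_a\in F_{r_a}$, for $a=0,1,\dots$, all containing $K\cap R$.

Some member of $\mathcal C(R)$ contains $K\cap R$. Let $K_0$ be its extension in Line 1, so $r_0=0$.

Suppose $K_a$ has been defined. If $Y^*\subseteq K_a$, then $K_a=K$ because $Y^*$ is a certificate, and we stop. Otherwise choose $Y\subseteq Y^*\setminus K_a$ with
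$$|Y|=\min\{t_{r_a},\,|Y^*\setminus K_a|\}.$$
Round $r_a$ makes a jump from $K_a$ along $Y$. Let $K_{a+1}$ be its result. This clique is either already known or placed in the next layer, so $r_{a+1}\le r_a+1$. Since $K$ is a clique containing $Y$,
$$K_{a+1}\supseteq(K_a\cap K)\cup Y. \tag{3}$$
Thus no vertex of $K$ is lost, and at least $|Y|$ vertices of $Y^*$ are gained. The sequence must end at $K$, which proves the first claim.

Now let $K\in F_r$ with $t_r\ge2$, so $r\ge B$. The sequence $r_0,r_1,\dots$ starts at $0$, ends at $r$, and rises by at most one in each step. The values $0,1,\dots,r$ therefore make their first appearances in this order. Consider the steps that leave the first appearances of $0,\dots,r-2$. None of them is the last step, so they gain at least $t_0,\dots,t_{r-2}$ vertices of $Y^*$, respectively. The last step gains at least one more. Hence
$$c(K)>t_0+t_1+\dots+t_{r-2}.$$
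At least $B-1$ of these terms equal $t_r/2$. ∎

We can now bound the total work and depth.

**Theorem 1.** *On every graph, `ParJump` lists each maximal clique exactly once. Its expected work is $\tilde O(\mu M(n+m))$, and its depth is $O(\log^6n)$ in every run.*

*Proof.* Correctness follows from Lemma 4, by induction on the phases.

*Depth.* Suppose $F_r\ne\emptyset$. Either $t_r=1$, or Lemma 4 gives $4\ell t_r<c(K)\le M$ for $K\in F_r$. In both cases $t_r\le M\le n$, so $r<B(\ell+1)$. Each of the $O(\log^2n)$ phases thus has $O(\log^2n)$ rounds. Testing $Y$ and forming $K\circ Y$ take depth $O(\log n)$. By Lemmas 1 and 2, a round has depth $O(\log^2n)$, and so does Line 1 of `ParGrow`. The total is $O(\log^6n)$.

*Work.* We divide the work of `ParGrow`, over all phases, into four parts.

(i) Line 1 makes at most $\mu$ calls per phase, each of expected work $\tilde O(Mn)$.

(ii) Consider the rounds with $t_r=1$. A vertex $y$ belongs to one batch, and each clique of that phase belongs to one layer. By (1), there are at most $\mu$ jumps along $\{y\}$ in these rounds. By Lemma 1, their expected work is
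$$\sum_{y\in V}\mu\cdot\tilde O\bigl(M(|\Gamma(y)|+1)\bigr)=\tilde O(\mu M(n+m)).$$

(iii) Fix a phase and a round with $t_r\ge2$. Lemma 4 gives $|F_r|\le N_{4\ell t_r}$ in every run. By Lemma 3, the expected number of trials in this round is at most
$$\mu\,2^{-4\ell t_r}\,n^{t_r}\le\mu\,n^{-3t_r}\le\mu\,n^{-6}.$$
Each trial uses fresh random keys and has expected work $\tilde O(n^2)$. There are $O(\log^4n)$ such rounds in all, so they contribute $\tilde O(\mu)$.

(iv) Lines 7 and 8 cost $O(M)$ per trial, plus $O(\mu M+n)$ per round.

Blank slots in padded arrays add only a constant factor. Summing the four parts proves the theorem. ∎

**Corollary 1.** *The maximal independent sets of a graph, and the maximal bicliques of a bipartite graph with at least one edge, can be listed in depth $O(\log^6n)$ with expected work $\tilde O(n^3)$ per solution.*

*Proof.* For independent sets, take the complement. For bicliques, add all edges within each side. The maximal cliques of the new graph are the maximal bicliques with both sides nonempty, together with at most two cliques that equal a whole side. ∎

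For dense graphs, many extensions can share one matrix product, following the idea of [11], [12].

**Theorem 2.** *For every fixed $\eta>0$, MCE can be solved in depth $O(\log^6n)$ with expected work $O(\mu n^{\omega+\eta})$. It can also be solved in the same depth with expected work $O(\mu n^{2+\eta}+n^{\gamma})$, where $\gamma$ depends only on $\eta$.*

*Proof.* By parts (i)–(iii) above, `ParJump` makes $\tilde O(n\mu)$ calls to `ParExtend` in expectation, in $O(\log^4n)$ parallel steps. Its expected work outside these calls is $\tilde O(n^2\mu)$.

Divide the calls of one step into groups of at most $N$. Within a group, store the sets $S$, $C$ and $Z$ as the rows of three $N\times n$ Boolean matrices. Let $\bar A$ be the non-adjacency matrix of $G$, with ones on the diagonal. The zeros of $S\bar A$ and $Z\bar A$ give the common neighbors needed in Lines 1 and 5 of `ParExtend`.

In each iteration, draw one key for every vertex of $V$ and share these keys within the group. Obtain $\bar A_<$ from $\bar A$ by keeping entry $(v,u)$ only if $v$ has a smaller key than $u$. Then $Z$ consists of the entries of $C$ at which $C\bar A_<$ is zero. Barring a tie, each call still sees a uniformly random order. So Line 6 still costs $O(1)$ per call in expectation.

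A group therefore needs $O(\log n)$ products of an $N\times n$ matrix with an $n\times n$ matrix. Recursive bilinear algorithms compute each in depth $O(\log n)$. If one product takes work $P$, the total expected work is $\tilde O((n\mu/N+1)P+n^2\mu)$.

For the first bound, take $N=n$ and $P=O(n^{\omega+\eta/2})$. For the second, we use the theorem of Lotti and Romani [24] that for a large enough constant $g=g(\eta)$, an $n^g\times n$ matrix can be multiplied by an $n\times n$ matrix with $O(n^{g+1+\eta/2})$ operations. Take $N=n^g$. ∎

### B. Algorithm `ParJumpLocal`

On a large sparse graph, a cost of $n+m$ per clique is high. As in [1], [10], we create one small subproblem for each vertex. The counting and filtering of the local solutions follow Manoussakis [14].

**Vertex Ordering:** We use the peeling method of Barenboim and Elkin [25]. Repeatedly remove all vertices whose current degree is at most twice the current average degree. Order the vertices by removal time, breaking ties by identifier. Each step removes at least half of the remaining vertices, and the average degree never exceeds $2d$. Thus the set $\Gamma^+(v)$ of later neighbors of $v$ has size at most $4d$. Computing the order takes work $\tilde O(n+m)$ and depth $O(\log^2n)$.

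```text
Algorithm 4: ParJumpLocal(G)
Output: all maximal cliques of G
1  compute the vertex order
2  for each v ∈ V, in parallel
3      build G_v, the subgraph induced by {v} ∪ Γ⁺(v)
4      for each K ∈ ParJump(G_v), in parallel
5          record K, and record a flagged copy of K \ {v}
6  return the recorded cliques that have no flagged copy      (Lemma 2)
```

If $G_v$ has a single vertex, Line 4 uses $\{v\}$ directly.

**Theorem 3.** *On a graph of degeneracy $d\ge1$, `ParJumpLocal` lists each maximal clique exactly once. Its expected work is $\tilde O(\mu M^2d^2)$, and its depth is $O(\log^2n+\log^6d)$ in every run.*

*Proof.* Every maximal clique of $G_v$ contains $v$. A maximal clique of $G$ with first vertex $v$ is maximal in $G_v$, so it is recorded. It has no flagged copy, because flagged cliques are not maximal in $G$.

Conversely, let $K$ be maximal in $G_v$ but not in $G$. Let $u$ be the last vertex in the order that is adjacent to all of $K$. Then $u$ precedes $v$, since otherwise it would extend $K$ in $G_v$. So $K\cup\{u\}$ is a clique of $G_u$. It is maximal there, because any vertex extending it would be a later common neighbor of $K$. Hence $K$ has a flagged copy. This proves correctness.

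By (1), the number of maximal cliques of $G_v$ is at most the number of maximal cliques of $G$ that contain $v$. These numbers sum to at most $M\mu$. Each $G_v$ has at most $4d+1$ vertices. By Theorem 1, the calls in Line 4 have total expected work $\tilde O(M\mu\cdot Md^2)$ and depth $O(\log^6(4d+1))$.

Lines 1 and 3 take work $\tilde O(n+dm)$, and Lines 5 and 6 take work $\tilde O(M^2\mu+n)$. All four have depth $O(\log^2n)$. Every vertex and every edge lies in a maximal clique, so $n\le M\mu$ and $m\le M^2\mu$. The stated bounds follow. ∎

Since $\mu\le n3^{d/3}$ [10] and $M\le d+1$, the expected work is always $\tilde O(nd^43^{d/3})$. Thus the exponential factor of the sequential bound of [10] is attained in polylogarithmic depth, even though the vertex order only approximates a degeneracy order.

## V. Hypergraphs and Clique Relaxations

A hypergraph has *rank at most $k$* if its edges are nonempty sets of at most $k$ vertices. A set is *independent* if it contains no edge. In this section, $\mathcal C(U)$ denotes the family of maximal independent subsets of $U$, and $\mu=|\mathcal C(V)|$. Statement (1) still holds. Hidden constants may depend on $k$.

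A set $X$ *blocks* a vertex $u\notin X$ if some edge $e\ni u$ satisfies $e\setminus\{u\}\subseteq X$. A *certificate* for $K\in\mathcal C(U)$ is a set $Y\subseteq K\cap T$ such that $(K\cap R)\cup Y$ blocks every vertex of $U\setminus K$. Again $K$ is the only member of $\mathcal C(U)$ that contains $(K\cap R)\cup Y$. Define $c(K)$ and $N_j$ as before.

We need two more published results.

**Fact 3** ([19], [20]; see [26, Theorem 1.1]). There is a constant $c_0\ge1$ with the following property. Let $f$ be an AND-OR formula of depth at most three and size at most $S$, where $S\ge2$. Independently leave each variable free with probability $\sigma$, and otherwise set it to a uniformly random bit. Then the restricted function has decision-tree depth at least $j$ with probability at most $(c_0\sigma\log^2S)^j$.

**Fact 4** (Harris [27, Theorem 1.2]). For fixed $k$, a maximal independent set of a hypergraph of rank at most $k$ can be found deterministically with polynomial work and depth $(\log n)^{O(1)}$.

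Fact 4 also extends any independent $X\subseteq U$ to a member of $\mathcal C(U)$. To do so, apply it on $U\setminus X$ with the edges $e\setminus X$ for $e\subseteq U$.

**Lemma 5.** *For fixed $k$, there is a value $\varepsilon=\Theta(1/\log^2n)$ such that, with the batches defined by this $\varepsilon$, every hypergraph of rank at most $k$ satisfies $\mathbb E[N_j]\le\mu2^{-j}$ in every phase and for every integer $j\ge1$.*

*Proof.* The first case of (2) is handled as in Lemma 3. In the second case, fix $J\in\mathcal C(V)$ and the labels outside $J$. On variables $x_v$ for $v\in J$, define
$$f(x)=\bigwedge_{u\in U\setminus J}\ \ \bigvee_{e\ni u,\ e\setminus\{u\}\subseteq J}\ \ \bigwedge_{v\in e\setminus\{u\}}x_v .$$
This formula accepts exactly the subsets of $J$ that block all of $U\setminus J$. Its size is at most some $S=n^{O(k)}$ that depends only on $n$ and $k$. Put $\varepsilon=1/\lceil2c_0\log^2S\rceil$.

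Restrict $f$ by setting $x_v=1$ for $v\in R$ and $x_v=0$ for $v\notin U$, leaving the variables of $T$ free. If $J\cap U\in\mathcal C(U)$, the restricted function accepts the all-ones input. Let $Y$ be the set of variables that an optimal decision tree reads on this input. The tree still accepts when all other free variables are zero, so $Y$ is a certificate. Hence $c(J\cap U)\ge j$ implies decision-tree depth at least $j$.

Let $z=1-p-\tau$. The same random restriction can be drawn in two steps. First, fix each variable with probability $|p-z|$, to 1 if $p>z$ and to 0 otherwise. Second, apply the restriction of Fact 3 to the remaining variables, with
$$\sigma=\frac{\tau}{2\min(p,z)+\tau}\le\frac{\tau}{\min(p,1-p)}\le\varepsilon.$$
The first step increases neither the size nor the depth of $f$. By Fact 3, the decision-tree depth is at least $j$ with probability at most $2^{-j}$. Summing over $J$ and using (1) completes the proof. ∎

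**Theorem 4.** *Fix $k\ge2$. The $\mu$ maximal independent sets of a hypergraph of rank at most $k$ can be listed, in depth $(\log n)^{O(1)}$ in every run, with the following expected work.*

*(a) In general, $\mu^{k-1}n^{O(1)}$.*

*(b) $\mu\,n^{O(1)}$, if the algorithm is given a number $b\le n^{O(1)}$ such that $|\mathcal C(K\cup\{y\})|\le b$ for every independent set $K$ and every vertex $y$.*

The condition in (b) is the one behind the sequential method of Lawler et al. [15].

*Proof.* We prove (a) by induction on $k$, starting from $k=1$. In that case the only maximal independent set consists of the vertices that lie in no edge.

For $k\ge2$, run `ParJump` with the batches of Lemma 5, using Fact 4 in place of `ParExtend`. A jump from $K$ along an independent set $Y\subseteq T$ is now defined as follows. Form the hypergraph on $K\setminus Y$ with edges $e\setminus Y$ for all edges $e\subseteq K\cup Y$. These sets are nonempty because $Y$ is independent. They have size at most $k-1$ because $K$ is independent. A set $Z$ is a maximal independent set of this hypergraph exactly when $Z\cup Y\in\mathcal C(K\cup Y)$.

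List these sets $Z$ recursively by (a), with fresh randomness. Extend each $Z\cup Y$ to a member of $\mathcal C(U)$ and record it. To gather the results of a round into one array, round the array lengths up to powers of two and apply Fact 1 to each of the $O(n)$ length classes. This costs a polynomial factor in work and $O(\log n)$ depth.

Lemma 4 remains valid. Its proof needs only that some result of the jump satisfies (3). The set $(K_a\cap K)\cup Y$ is an independent subset of $K_a\cup Y$, so it lies in one of the sets $Z\cup Y$, as required. Each phase therefore has $O(B\log n)$ rounds. There are $O(\log^3n)$ phases and fewer than $k$ levels of recursion, so the depth is polylogarithmic.

By induction, a jump with $\nu$ results has expected work $\nu^{k-2}n^{O(1)}$. This includes the $\nu$ extensions, since $\nu=1$ when $k=2$. By (1), $\nu\le\mu$. As in Theorem 1, Lemmas 4 and 5 bound the expected number of trials by $\tilde O(n\mu)$. This proves (a).

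For (b), we claim that $|\mathcal C(K\cup Y)|\le b^{|Y|}$ for independent $K$. Let $X\subseteq V$ and $I\in\mathcal C(X\cup\{y\})$. The set $I\setminus\{y\}$ lies in some $I'\in\mathcal C(X)$, and then $I\in\mathcal C(I'\cup\{y\})$. So $|\mathcal C(X\cup\{y\})|\le b\,|\mathcal C(X)|$. The claim follows from $|\mathcal C(K)|=1$.

Put $\beta=nb^k$. By the claim, the trials of one member of $F_r$ have total expected work at most $\beta^{t_r}n^{O(1)}$. At the top level of the recursion, take $B=8\lceil\log\beta\rceil+1=O(\log n)$. A round with $t_r=1$ costs $\mu\,n^{O(1)}$. For $t_r\ge2$, Lemmas 4 and 5 give $\mathbb E|F_r|\le\mu\beta^{-4t_r}$, so such a round also has expected work $\mu\,n^{O(1)}$. The number of rounds is polylogarithmic. ∎

An *$s$-plex* is a vertex set in which each member is non-adjacent to at most $s-1$ other members. An *$s$-defective clique* is a vertex set with at most $s$ non-adjacent pairs.

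**Corollary 2.** *For fixed $s\ge1$, the maximal $s$-plexes of a graph can be listed in depth $(\log n)^{O(1)}$ with expected work $n^{O(1)}$ per solution. The same holds for the maximal $s$-defective cliques. The exponents depend on $s$.*

*Proof.* A set that is not an $s$-plex contains a violating subset of size $s+1$. A set that is not an $s$-defective clique contains one of size at most $2s+2$. Take these subsets as the edges of a hypergraph. It remains to find $b$. For $s$-plexes such a bound is known [16]; we give both arguments.

Let $K$ be independent, $y\notin K$, and $I\in\mathcal C(K\cup\{y\})$. If $y\notin I$, then $I=K$. Otherwise let $A=(I\cap K)\setminus\Gamma(y)$. Since $|A|\le s$, there are $O(n^s)$ choices for $A$. We show that each choice leaves $O(1)$ possibilities for $I\cap\Gamma(y)$.

For $s$-plexes, let $v\in K\cap\Gamma(y)$ be adjacent to all of $A$. Then $v$ and its non-neighbors in $I$ are all adjacent to $y$. So their non-neighbors in $I\cup\{v\}$ all lie in the $s$-plex $K$. It follows that $I\cup\{v\}$ is an $s$-plex, and $v\in I$ by maximality. At most $(s-1)^2$ other vertices of $K\cap\Gamma(y)$ remain.

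For $s$-defective cliques, all but at most $2s$ vertices of $K\cap\Gamma(y)$ are adjacent to every other vertex of $K\cup\{y\}$, and these lie in $I$.

In both cases $b=O(n^s)$, and Theorem 4(b) applies. ∎

## VI. Conclusion

We showed that on a CRCW PRAM, the maximal cliques of any graph can be listed with expected work linear in their number and depth polylogarithmic in the number of vertices. The proof rests on one fact: under random batches, cliques that need many new vertices to certify their maximality are exponentially rare, so a search can afford long jumps exactly when it needs them. The same fact gives algorithms for sparse graphs, for hypergraphs of bounded rank, and for clique relaxations.

We have not implemented the algorithms. Three questions remain. (1) Can the same bounds be achieved deterministically? (2) How far can the exponent in $O(\log^6n)$ be lowered? (3) Can random batches be combined with pivoting to give an output-sensitive algorithm that is competitive in practice with those of [1]?
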